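\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tsel}{T_{\textit{sel}}}
\newcommand{\rand}{\texttt{rand}()}

\title{A Simpler Analysis of Weighted Reservoir Sampling\\
from Fully Distributed Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H\"ubschle-Schneider and Sanders showed how $p$ processors can maintain a weighted sample of size $k$ from a stream of mini-batches. We give a short, elementary analysis. Their time bound per batch, for arbitrary positive weights, follows without skip values. For $n\ge k$ i.i.d.\ weights and $b$ items per processor in every batch, one conditioning step shows that the busiest processor performs at most $b+\bigl(\frac kp(1+\ln\frac nk)+\ln p\bigr)/\ln 2$ insertions in expectation. This step replaces a Normal approximation. The term $b$ comes from the first batch. It is absent from the original statement but necessary for the original algorithm, and a small change to the first batch yields the originally stated bound for every $b$.
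\end{abstract}

\section{Introduction}

A reservoir is a random sample that is kept up to date while its input arrives. When the input is spread over $p$ processing elements (PEs), collecting the sample in one place creates a bottleneck. H\"ubschle-Schneider and Sanders~\cite{HS} avoid this by giving each PE a local reservoir. Items receive random keys, a PE stores those whose keys are below a shared threshold, and the PEs communicate only to lower that threshold.

Their analysis consists of two theorems. The first establishes correctness and the time per batch~\cite[Theorem~1]{HS}. The second assumes i.i.d.\ weights and equally sized batches, and bounds the expected number of insertions on the busiest PE by
\begin{equation}\label{eq:target}
  \Oh\Bigl(\frac kp\log\frac nk+\log p\Bigr),
\end{equation}
where $k$ is the sample size and $n$ the stream length~\cite[Theorem~3]{HS}. We simplify both proofs, and keep the numbering of the two theorems.

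For Theorem~\ref{thm:time}, the original proof starts from a sequential sampler that skips over items, and argues that skipping survives splitting the stream and freezing the threshold. The time bound, however, already pays for a key for every item. Once all keys are drawn, it only remains to note that none of the $k$ smallest is ever thrown away.

For Theorem~\ref{thm:load}, the original proof treats the insertion counts as binomial, approximates them by independent Normal variables, and applies a Gaussian maximal inequality. The approximation error is not estimated, and the random threshold makes the insertions dependent.\footnote{Take $k=1$ and two items per batch, on one PE or on two. Each item of the second batch is inserted with probability $1/3$, but both are inserted with probability $1/6$.} We instead reveal the keys without revealing which PE holds which. This fixes all thresholds, and one line of calculation finishes the proof.

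The second theorem also needs a correction. The algorithm of~\cite{HS} inserts all $b$ items that a PE receives in the first batch, so~\eqref{eq:target} is false for it when $b$ is large. Under the assumptions above, we prove~\eqref{eq:target} for that algorithm whenever $b$ itself is within the bound, and for every $b$ after a change to the first batch (Corollary~\ref{cor:first}).

\subsection{Mini-Batch Model}

The stream is a sequence of \emph{batches}, each of which delivers some items to each PE. An item that is not stored is lost when its batch ends. We write $b$ for the largest number of items that a PE receives in the current batch. Batch sizes are unrestricted unless we say otherwise.

\subsection{Problem Definition}

Item $i$ has weight $w_i>0$. The input does not depend on the algorithm's random choices. A \emph{weighted sample without replacement} is obtained by drawing items one after another, each time choosing among the remaining items with probability proportional to weight. After every batch, the PEs must together hold such a sample of size $\min(k,n')$ from the $n'$ items that have arrived.

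\section{Related Work}

\paragraph{Uniform Reservoir Sampling.}
The sequential problem, and the harmonic sum that counts its insertions, are classical; see Vitter~\cite{Vitter}. Tirthapura and Woodruff~\cite{TW} sample from distributed streams with the help of a coordinator. Their Lemma~1 shows that filtering with an outdated threshold loses none of the smallest keys, and our proof of Theorem~\ref{thm:time} uses the same invariant. They bound the total number of messages, whereas Theorem~\ref{thm:load} concerns the busiest PE.

\paragraph{Weighted Reservoir Sampling.}
Sampling by weighted keys, skip values for it, and the sequential insertion count for i.i.d.\ weights are due to Efraimidis and Spirakis~\cite{ES}. Lemmas~\ref{lem:mean} and~\ref{lem:skip} adapt their ideas, and the former corresponds to~\cite[Lemma~2]{HS}. We prove both from scratch. Jayaram et al.~\cite{JSTW} treat weighted streams with a coordinator. The algorithm of~\cite{HS} has a precursor in~\cite[Section~9]{PWRS}; see also the later brief announcement~\cite{SPAA} and the dissertation~\cite{Diss}. Our comparisons and the correction refer to the text of~\cite{HS}; we have not examined the proofs in these two later works.

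\paragraph{Probabilistic Tools.}
Conditioning on unordered data is a standard symmetrization device, used for example by Vapnik and Chervonenkis~\cite{VC}. Bounding a maximum by a sum of exponentials is also standard~\cite[Section~2.5]{BLM}, and underlies the Gaussian inequality used in~\cite{HS}. Our contribution is a conditioning under which this bound applies directly to the true insertion counts.

\section{Preliminaries}

Inside $\Oh(\cdot)$, we read $\log x$ as $1+\log_2x$.

\paragraph{Machine Model.}
We use the message-passing model of~\cite{HS}. Operations on reals, including $\ln$ and $\exp$, take constant time, as does a call to $\rand$, which returns a fresh uniform variate from $(0,1)$. All communication happens inside the selection operation of Section~\ref{sec:sel}.

\subsection{Sampling by Sorting Random Variates}\label{sec:keys}

Give item $i$ the \emph{key} $v_i:=-\ln(\rand)/w_i$, an exponential variate with rate $w_i$. The keys are almost surely distinct, and listing the items by increasing key draws them without replacement~\cite{ES}. Indeed, $v_i$ is smallest with probability $\int_0^\infty w_ie^{-Wx}\,dx=w_i/W$, where $W$ is the total weight. Given this event and $v_i$, memorylessness makes the differences $v_j-v_i$, $j\ne i$, independent exponential variates with rates $w_j$, so the argument repeats.

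\subsection{Search Trees}

A local reservoir is a balanced search tree that stores subtree sizes. On $m$ keys, it supports insertion, splitting at a key, and rank and select queries in time $\Oh(\log m)$~\cite[Chapter~7]{SMDD}.

\subsection{Selection from Sorted Sequences}\label{sec:sel}

Given one sorted sequence per PE, the collective operation $\mathrm{select}(k)$ reports to all PEs the $k$-th smallest key in the union, or $\infty$ if there are fewer than $k$ keys. As in~\cite[Theorem~1]{HS}, any selection algorithm may be used, and its running time $\Tsel$ is a parameter of the bound.

\section{Reservoir Sampling}

Section~\ref{sec:main} proves the two theorems, and Section~\ref{sec:first} deals with the first batch. Section~\ref{sec:skip} transfers the results to the implementation with skip values; nothing before it depends on it.

\subsection{Fully Distributed Weighted Reservoir Sampling}\label{sec:main}

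Algorithm~\ref{alg} is the algorithm of~\cite{HS} with the skip values removed.

\begin{algorithm}[ht]
\caption{Processing a batch on one PE. Initially, the local reservoir $R$ is empty and the shared threshold is $T=\infty$.}\label{alg}
\begin{enumerate}
\item For each local item $i$, set $v_i:=-\ln(\rand)/w_i$, and insert $(v_i,i)$ into $R$ if $v_i\le T$.
\item Together with the other PEs, set $T:=\mathrm{select}(k)$ on the local reservoirs.
\item Split $R$ at $T$ and discard the keys greater than $T$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:time}
For arbitrary positive weights and batch sizes, Algorithm~\ref{alg} maintains a weighted sample without replacement of size $\min(k,n')$. A batch with at most $b$ items per PE takes time
\[
  \Oh\bigl(b+(b^*+1)\log(b^*+k)+\Tsel\bigr).
\]
Here $b^*\le b$ is the largest number of new items on one PE whose keys are below the threshold, and $\Tsel$ is the selection time for sorted sequences of at most $b^*+k$ keys per PE.
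\end{theorem}

\begin{proof}
A key is rejected or discarded only if it exceeds $T$, in which case $k$ smaller keys have already been seen. It can therefore never again be among the $k$ smallest. So the reservoirs contain the $\min(k,n')$ smallest keys after step~1, and exactly these after step~3. By Section~\ref{sec:keys}, their items form the required sample.

Each PE draws at most $b$ keys and performs at most $b^*$ insertions, one selection, and one split, on a tree with at most $b^*+k$ keys.
\end{proof}

We now count insertions, first on a given PE and then on the busiest one. Let $L_j$ be the number of insertions on PE $j$ \emph{after the first batch}, and put
\[
  \mu:=\frac kp\Bigl(1+\ln\frac nk\Bigr).
\]
Expectations are over both the weights and the algorithm's random choices. If the weights are i.i.d., then so are the keys. The keys are almost surely distinct even if the weight distribution is not continuous.

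\begin{lemma}\label{lem:mean}
If the $n\ge k$ weights are i.i.d.\ and every batch has exactly $b$ items on every PE, then $\E[L_j]\le\mu$ for each $j$.
\end{lemma}

\begin{proof}
Let $f(x):=\min(1,k/(px))$. An item of batch $t+1$ is inserted exactly if its key has rank at most $k$ among itself and the $tpb$ keys of earlier batches. By symmetry this rank is uniform, so the probability is $\min(1,k/(tpb+1))\le f(tb)$. Since $f$ is nonincreasing,
\[
  \E[L_j]\le\sum_{1\le t<n/(pb)}b\,f(tb)\le\int_0^{n/p}f(x)\,dx=\mu.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:load}
If the $n\ge k$ weights are i.i.d.\ and every batch has exactly $b$ items on every PE, then Algorithm~\ref{alg} performs $b$ insertions per PE in the first batch, and the remaining insertions satisfy
\[
  \E\bigl[\max_jL_j\bigr]\le\frac{\mu+\ln p}{\ln 2}
  =\Oh\Bigl(\frac kp\log\frac nk+\log p\Bigr).
\]
\end{theorem}

\begin{proof}
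Let \emph{row} $r$ consist of the $r$-th key of each of the $p$ local streams, and let $\G$ record every row as an unordered set. Each batch is a union of rows, and its threshold is the $k$-th smallest key of the earlier batches (or $\infty$). Hence $\G$ determines the number $c_r$ of keys inserted from row $r$, and the average load $\bar L:=\frac1p\sum_jL_j=\sum_{r>b}c_r/p$.

The keys are i.i.d., so given $\G$, PE $j$ holds a uniformly random key of each row, independently for different rows. Thus $L_j$ is conditionally a sum of independent indicators with means $c_r/p$. By Jensen's inequality and $2^{\max_jL_j}\le\sum_j2^{L_j}$,
\begin{equation}\label{eq:main}
  2^{\E[\max_jL_j\mid\G]}
  \le\sum_{j=1}^p\E\bigl[2^{L_j}\mid\G\bigr]
  =p\prod_{r>b}\Bigl(1+\frac{c_r}{p}\Bigr)
  \le p\,e^{\bar L}.
\end{equation}
Take logarithms, then expectations, and use $\E[\bar L]\le\mu$ from Lemma~\ref{lem:mean}.
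\end{proof}

The base $2$ is only a convenience. With base $1+\varepsilon$, the same calculation gives the bound $(\varepsilon\mu+\ln p)/\ln(1+\varepsilon)\le(\varepsilon\mu+\ln p)(\frac1\varepsilon+\frac12)$. For $p\ge2$, choosing $\varepsilon=\sqrt{2\ln(p)/\mu}$ yields
\[
  \E\bigl[\max_jL_j\bigr]\le\mu+\sqrt{2\mu\ln p}+\tfrac12\ln p.
\]
The first two terms are those that the Normal approximation in~\cite{HS} predicts.

\subsection{The First Mini-Batch}\label{sec:first}

Counting all batches, the expected maximum load lies between $b$ and $b+(\mu+\ln p)/\ln2$. Theorem~\ref{thm:load} therefore proves~\eqref{eq:target} in every parameter range in which it is true for this algorithm. It fails, for example, for $b=k=p$ and $n=2p^2$: the bound is $\Oh(\log p)$, yet every PE inserts at least $p$ items. The local thresholds of~\cite[Section~5]{HS} do not affect this example, since they are not used when $b=k$.

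To obtain~\eqref{eq:target} for every $b$, \emph{select before inserting} in the first batch. Each PE sorts its keys in an array, the PEs compute $T:=\mathrm{select}(k)$ on these arrays, and only the keys that are at most $T$ are inserted.

\begin{corollary}\label{cor:first}
With this change, Theorem~\ref{thm:time} still holds. Under the assumptions of Theorem~\ref{thm:load}, and for every $b$, the expected maximum number of insertions on a PE over all batches is at most $(\mu+k/p+\ln p)/\ln2=\Oh\bigl(\frac kp\log\frac nk+\log p\bigr)$.
\end{corollary}

\begin{proof}
The state after the first batch is unchanged. That batch starts with $T=\infty$, so $b^*=b$ and the time bound covers sorting. It now causes at most $k$ insertions in total, decided by a threshold that $\G$ determines. Hence~\eqref{eq:main} holds with the first $b$ rows included, and $\bar L$ grows by at most $k/p$.
\end{proof}

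This variant still sorts the first batch. One can avoid that too, at the price of $\lceil\log_2b\rceil$ additional selections: cut the first batch after rows $1,2,4,\dots$ and run Algorithm~\ref{alg} on the pieces. The threshold for row $r$, $2\le r\le b$, then comes from at least $r/2$ rows. As in Lemma~\ref{lem:mean}, each of its items is inserted with probability at most $f(r/2)\le2f(r)$. So the first batch adds at most $1+2\mu$ to $\E[\bar L]$, and~\eqref{eq:main} again gives~\eqref{eq:target}.

\subsection{Skip Values}\label{sec:skip}

To save random variates, \cite[Algorithm~1]{HS} implements step~1 differently when $T$ is finite. It draws $X:=-\ln(\rand)/T$ and advances to the first item at which the accumulated weight reaches $X$, stopping if the local batch ends first. That item, of weight $w$, is inserted with key $-\ln(U)/w$, where $U$ is uniform on $(e^{-Tw},1)$. The procedure then restarts at the next item.

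\begin{lemma}\label{lem:skip}
For fixed weights and $0<T<\infty$, this procedure and step~1 produce the same joint distribution of inserted items and their keys.
\end{lemma}

\begin{proof}
Let the remaining local items have weights $w_1,w_2,\dots$. Step~1 rejects the first $h$ of them with probability $e^{-T(w_1+\dots+w_h)}=\Prob[X>w_1+\dots+w_h]$. So the position of the next insertion, or its absence, has the same distribution in both procedures. Given that position, the key in step~1 is $-\ln(U)/w$ for a uniform $U$ conditioned on $U\ge e^{-Tw}$, and the later keys are independent of all this. Induction on the number of remaining items completes the proof.
\end{proof}

The PEs use independent randomness, and steps~2 and~3 see only inserted keys. By induction over the batches, the whole history of insertions, reservoirs, and thresholds has the same distribution in both implementations. Skipping also takes time $\Oh(b)$ per batch, apart from the insertions. Theorems~\ref{thm:time} and~\ref{thm:load} therefore hold for the algorithm of~\cite{HS} itself.

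If all weights are $1$, a skip advances by $\lceil X\rceil$ items and takes constant time. The term $b$ then disappears from Theorem~\ref{thm:time}, which recovers the bound for uniform sampling in~\cite[Corollary~4]{HS}.

\section{Conclusions}

Giving every item a key simplifies both parts of the analysis. Correctness reduces to keeping the $k$ smallest keys. For i.i.d.\ weights and equally sized batches, the load bound follows because the thresholds do not depend on which PE holds which key of a row. Inequality~\eqref{eq:main} uses nothing else about the thresholds, so it also applies to other threshold rules with this symmetry.

\end{document}
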